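# A Short Convergence Proof for a Newton Method for a Nonsmooth Nonlinear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Gao proposed a Newton method for the complementarity problem given by a locally Lipschitzian map $F$ and a continuously differentiable map $Z$. His theorem states that it converges locally and superlinearly to any solution at which $F$ is semismooth and all matrices formed from the B-differentials of the active functions are nonsingular. We prove this theorem, under the same hypotheses, by one compactness argument that starts from the definition of semismoothness. The proof uses no directional derivatives, no semismooth remainder estimates and no calculus for the minimum function.

**Keywords** nonlinear complementarity problem, semismoothness, mean value theorem, Newton methods

**Chinese Library Classification** O22

**2010 Mathematics Subject Classification** 90C33, 65H10

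## 0 Introduction

Let $F=(f_1,\dots,f_n)^{\mathrm T}:\Re^n\to\Re^n$ be locally Lipschitzian and let $Z=(z_1,\dots,z_n)^{\mathrm T}:\Re^n\to\Re^n$ be continuously differentiable. The associated complementarity problem asks for a point $x$ with

$$F(x)\geqslant 0,\quad Z(x)\geqslant 0,\quad Z(x)^{\mathrm T}F(x)=0. \tag{0.1}$$

Its solutions are the common zeros of the functions $g_i=\min\{z_i,f_i\}$. Gao [2] introduced a Newton method that linearizes, in each row, the smaller of $z_i$ and $f_i$. His main result [2, Theorem 2.1] gives local superlinear convergence under semismoothness and nonsingularity assumptions at the solution.

The proof in [2] first shows that an auxiliary set-valued mapping is upper-semicontinuous and bounds the inverses of its elements. A case analysis then places each row of the Newton matrix in the Clarke gradient of $g_i$. Finally, the proof invokes the semismoothness of $g_i$ and two quoted expansions involving directional derivatives.

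The shortest alternative known to us can be assembled from the theory of Newton differentiability. It has four parts:

1. a remainder estimate for semismooth functions, obtained through directional derivatives [7];
2. the transfer of this estimate to a minimum, for instance by [3, Example 2.8 and Lemma 2.11];
3. a uniform bound on the inverse matrices near the solution, as in [7];
4. the abstract convergence theorem that goes back to Kummer [5], see [3, Theorem 2.9].

Here these parts are replaced by a single passage to the limit. Along a subsequence approaching the solution, the directions converge to a vector $h$ and the Newton matrices to a matrix $A$. The mean value theorem shows that the rescaled residuals converge to $Ah$. The rescaled error after one step therefore converges to $h-A^{-1}Ah=0$.

The individual devices are classical. Working with a piece that is active at the solution is the idea of Kojima and Shindo [4] for piecewise smooth equations. Mifflin [6] and Qi and Sun [7] combined a mean value theorem with the definition of semismoothness to obtain directional derivatives, and subsequences of normalized directions occur in [7]. Our contribution is to apply these devices directly to the Newton step, so that the intermediate results are not needed.

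Below, gradients are row vectors, $A^i$ is the $i$-th row of a matrix $A$, and a product of $n$ sets of row vectors is read as a set of matrices. We write $B(x,\delta)=\{y:\|y-x\|<\delta\}$.

## 1 Preliminaries

For a locally Lipschitzian map $H:\Re^n\to\Re^m$, the B-differential $\partial_BH(x)$ consists of all limits of Jacobians $JH(y_j)$, where $y_j\to x$ and $H$ is differentiable at each $y_j$. Its convex hull is the Clarke generalized Jacobian $\partial_{Cl}H(x)$. If $H$ is continuously differentiable, both sets equal $\{JH(x)\}$.

We quote three textbook facts. They hold for all locally Lipschitzian functions and involve neither semismoothness nor Newton's method.

**Proposition 1.1** (see [1]). Let $p:\Re^n\to\Re$ and $F:\Re^n\to\Re^n$ be locally Lipschitzian.

(a) The sets $\partial_Bp(x)$ are nonempty and locally uniformly bounded. If $y_j\to x$, $v_j\in\partial_Bp(y_j)$ and $v_j\to v$, then $v\in\partial_Bp(x)$.

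(b) For $x\neq y$, there are $s\in(0,1)$ and $w\in\partial_{Cl}p(x+s(y-x))$ such that $p(y)-p(x)=w(y-x)$.

(c) Every element of $\partial_{Cl}f_i(x)$ is the $i$-th row of a matrix in $\partial_{Cl}F(x)$.

Part (a) follows from Rademacher's theorem, the Lipschitz bound on gradients and a diagonal sequence. Part (b) is Lebourg's mean value theorem [1, Theorem 2.3.7]. Part (c) is [1, Theorem 2.6.6], with the $i$-th coordinate as the outer function.

We use the same definition of semismoothness as [2, 7], written with sequences. A locally Lipschitzian map $H$ is *semismooth at $x$* if, for each $h\in\Re^n$, all sequences

$$W_jh_j,\qquad\text{where } t_j\to0^+,\quad h_j\to h,\quad W_j\in\partial_{Cl}H(x+t_jh_j), \tag{1.1}$$

converge to one and the same limit. A continuously differentiable function has this property, by continuity of its gradient. If $F$ has it at $x$, then so does each $f_i$, by Proposition 1.1(c).

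A sequence $x_k\to x^*$ converges *superlinearly* if, for every $\varepsilon>0$, we have $\|x_{k+1}-x^*\|\leqslant\varepsilon\|x_k-x^*\|$ for all large $k$.

## 2 The Newton method and its convergence analysis

Put $G=(g_1,\dots,g_n)^{\mathrm T}$, where $g_i=\min\{z_i,f_i\}$. Then $G$ is continuous and (0.1) is equivalent to $G(x)=0$. The method of [2] is

$$x_{k+1}=x_k-\xi_k^{-1}G(x_k),\qquad \xi_k\in V(x_k), \tag{2.1}$$

where $V(x)=V_1(x)\times\cdots\times V_n(x)$ and

$$V_i(x)=\begin{cases}\{\nabla z_i(x)\}, & \text{if } z_i(x)\leqslant f_i(x),\\ \partial_Bf_i(x), & \text{if } z_i(x)>f_i(x).\end{cases} \tag{2.2}$$

The nonsingularity hypothesis of [2] concerns the set $\bar V(x)=\bar V_1(x)\times\cdots\times\bar V_n(x)$, which admits both functions at a tie:

$$\bar V_i(x)=\bigcup\big\{\partial_Bp(x)\ :\ p\in\{z_i,f_i\},\ p(x)=g_i(x)\big\}. \tag{2.3}$$

In particular, $\emptyset\neq V(x)\subset\bar V(x)$.

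**Theorem 2.1** (Gao [2]). Let $F$ be locally Lipschitzian, let $Z$ be continuously differentiable, and let $x^*$ solve (0.1). Assume that $F$ is semismooth at $x^*$ and that every matrix in $\bar V(x^*)$ is nonsingular. Then there is $\delta>0$ such that, for every $x_0\in B(x^*,\delta)$ and all choices of $\xi_k\in V(x_k)$, the iteration (2.1) is well-defined and converges to $x^*$ superlinearly.

**Proof** Translate the variable so that $x^*=0$. We claim that for each $\varepsilon>0$ there is $\delta>0$ such that, for all $x\in B(0,\delta)$ and $\xi\in V(x)$,

$$\xi\ \text{ is nonsingular}\quad\text{and}\quad\|x-\xi^{-1}G(x)\|\leqslant\varepsilon\|x\|. \tag{2.4}$$

The claim implies the theorem. With $\varepsilon=1/2$, it shows that iterates starting in the corresponding ball are defined, stay in that ball and tend to $0$. With arbitrary $\varepsilon$, it then gives the superlinear rate.

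Suppose that the claim fails for some $\varepsilon$. Condition (2.4) holds at $x=0$, because $V(0)\subset\bar V(0)$ and $G(0)=0$. So it is violated by pairs $(y_j,A_j)$ with

$$y_j=t_jh_j,\qquad t_j\to0^+,\qquad\|h_j\|=1,\qquad A_j\in V(y_j).$$

The matrices $A_j$ are bounded by Proposition 1.1(a), and (2.2) has only two alternatives for each row. Passing to a subsequence, we may assume that $h_j\to h$, that $A_j\to A$, and that for each $i$ one fixed function $p_i\in\{z_i,f_i\}$ satisfies

$$p_i(y_j)=g_i(y_j),\qquad A_j^i\in\partial_Bp_i(y_j)\qquad\text{for all } j. \tag{2.5}$$

Let $j\to\infty$ in (2.5). Continuity and Proposition 1.1(a) give $p_i(0)=g_i(0)=0$ and $A^i\in\partial_Bp_i(0)$. Thus $A\in\bar V(0)$, and $A$ is nonsingular. Hence $A_j$ is nonsingular for large $j$, and $A_j^{-1}\to A^{-1}$.

Fix $i$. By the mean value theorem, there are $s_j\in(0,1)$ and $w_j\in\partial_{Cl}p_i(s_jt_jh_j)$ with

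$$\frac{g_i(y_j)}{t_j}=\frac{p_i(t_jh_j)-p_i(0)}{t_j}=w_jh_j.$$

Both $w_jh_j$ and $A_j^ih_j$ are sequences of the form (1.1) for $p_i$ at $0$, with step lengths $s_jt_j$ and $t_j$ respectively. Since $p_i$ is semismooth at $0$, they have the same limit, which is $A^ih$. Therefore $G(y_j)/t_j\to Ah$, and

$$\frac{y_j-A_j^{-1}G(y_j)}{\|y_j\|}=h_j-A_j^{-1}\frac{G(y_j)}{t_j}\ \longrightarrow\ h-A^{-1}Ah=0.$$

So $(y_j,A_j)$ satisfies (2.4) for large $j$, a contradiction. $\square$

**Remark 2.1** The proof does not use the way (2.2) breaks ties. It also applies when $Z$ is only locally Lipschitzian and semismooth at $x^*$, with $\bar V$ defined by (2.3) and used in place of $V$ throughout. With the other hypotheses unchanged, Theorem 2.1 therefore holds for such $Z$ and for arbitrary choices $\xi_k\in\bar V(x_k)$.

In this generality the rows of $\xi_k$ need not lie in $\partial_{Cl}g_i(x_k)$, as the argument of [2] requires. For example, take $n=1$, $z_1(x)=\max\{x,3x\}$ and $f_1(x)=2x$. Then $\bar V(0)=\{1,2,3\}$, whereas $\partial_{Cl}g_1(0)=\{2\}$.

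## 3 Conclusions

Under its original semismoothness and nonsingularity hypotheses, the convergence theorem of [2] follows from the mean value theorem applied along one subsequence. That subsequence yields both the solvability of the Newton equations and the superlinear rate. The convergence argument uses only two properties of $\min\{z_i,f_i\}$: it is continuous, and at each point it equals one of its two arguments.

## References

[1] F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[2] Y. Gao, A Newton method for a nonsmooth nonlinear complementarity problem, Operations Research Transactions, 2011, 15.

[3] F. Harder, P. Mehlitz and G. Wachsmuth, Reformulation of the M-stationarity conditions as a system of discontinuous equations and its solution by a semismooth Newton method, arXiv:2002.10124, 2020.

[4] M. Kojima and S. Shindo, Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations, J. Operations Research Society of Japan, 1986, 29, 352-374.

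[5] B. Kummer, Newton's method for non-differentiable functions, in: J. Guddat et al. (eds.), Advances in Mathematical Optimization, Akademie-Verlag, Berlin, 1988, 114-125.

[6] R. Mifflin, Semismooth and semiconvex functions in constrained optimization, SIAM J. Control and Optimization, 1977, 15, 959-972.

[7] L. Qi and J. Sun, A nonsmooth version of Newton's method, Mathematical Programming, 1993, 58, 353-367.
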